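\documentclass[letterpaper,11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{A Short Proof of $\eps$-Smooth Relative Regret Approximation\\
for Clustering with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In clustering with side information, a learner partitions $n$ points into at
most $k$ clusters after asking, for selected pairs, whether the two points
belong together. The answers are costly and may be inconsistent.

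Ailon and Begleiter proposed a way to select the pairs from a current
clustering: each point is compared with $q$ random members of its own cluster
and of every smaller one. They proved that for $q$ of order
$k^2\eps^{-4}\log n$, the answers predict the change in cost of moving to any
other $k$-clustering, up to $3\eps$ times the distance moved. Iterating this
estimate leads to a nearly optimal clustering.

We give a short, elementary proof of their theorem, in which a single counting
argument replaces their case analysis. The proof also gives more. For the same
estimator, $q\ge 36\eps^{-2}\ln n$ suffices, whatever the value of $k$, and the
guarantee covers clusterings with any number of clusters.
\end{abstract}

\section{Introduction}

Clustering asks for a division of data into groups of similar items. When no
trustworthy measure of similarity is at hand, one can ask a person whether two
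given items belong together. Such answers are called side information. They
contain mistakes, so the natural goal is a clustering that contradicts as few
of them as possible. They are also expensive, so one would like to find this
clustering while leaving most of the questions unasked.

\citet{AB12} showed that this can be done when the number of clusters is
bounded. Their main theorem says that a sample biased toward small clusters
estimates all cost differences from a given clustering at once, each with an
error proportional to the distance from that clustering. This paper gives a
simpler proof of that theorem.

\subsection{Previous Related Work}

When all the answers are known, the problem is correlation clustering
\citep{BBC04}, which has a PTAS for each fixed number of clusters
\citep{GG06}. Query-efficient algorithms with no bound on the number of
clusters are given by \citet{BCPV19} and \citet{GKBT20}. Their guarantees have
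an additive term, which is unavoidable in that setting with $o(n^2)$ queries.

The closest work is \citet{AB12}, whose sampling scheme and estimator we use
unchanged. Their proof divides the pairs on which two clusterings disagree into
rectangles and bounds the error on each rectangle. One lemma treats rectangles
inside a cluster. A second treats rectangles between clusters, using two
regimes of Bernstein's inequality and ten cases according to the side lengths.
The theorem is stated for $q$ of order $k^2\eps^{-4}\log n$, although the cases
themselves call for order $\max\{k^2\eps^{-2},k\eps^{-3}\}\log n$. The method
of smooth relative regret approximations is due to \citet{ABE14}, whose journal
version also includes the application to clustering. We know of no earlier
proof that avoids the rectangle analysis.

The outline of our argument is a familiar one. Balancing a tail bound against
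the number of objects of each size is the method of \citet{Karger99} for graph
cuts. \citet{BK96} group edges into dyadic classes by sampling rate, and
\citet{FHHP11} count only the projections of cuts onto each class. Summing
additive errors geometrically over dyadic layers also appears in
\citet[Section~3]{ABE14}, for classes with a small disagreement coefficient.
They point out that this general result gives no useful bound for clustering.
We borrow these ideas, but do not rely on any of the theorems.

\subsection{Our Contribution}

We group the sampled pairs by the size of the smaller of their two clusters,
rounded down to a power of two $s$, and treat each group as a whole. A group
involves only clusters of size at least $s$. On these clusters, a competing
clustering is determined by a list of corrections, and each correction accounts
for at least $s/2$ disagreeing pairs. This observation
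(Lemma~\ref{lem:count}) takes the place of the rectangles and all their cases.
What remains is one Chernoff bound, one union bound and a geometric series.

The resulting Theorem~\ref{thm:main} has the error bound and the failure
probability of the original, and needs only $q\ge36\eps^{-2}\ln n$. It implies
that $O(\gamma^{-2}nk\log^2n)$ queries suffice to find a
$(1+\gamma)$-approximately optimal $k$-clustering. As in \citet{AB12}, the
resource measured is the number of queries, not the running time.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:srra} recalls the
iterative method and the reason it converges. Section~\ref{sec:main} proves the
main theorem.

\section{Notation and Definitions}\label{sec:notation}

Let $V$ be a set of $n\ge2$ points, and let $G=(V,E)$ be an arbitrary fixed
graph, whose edges are the pairs labeled as belonging together. A \emph{query}
reveals whether one pair is an edge. A \emph{clustering} is a partition of $V$
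into nonempty sets, called clusters. A \emph{$k$-clustering} has at most $k$
clusters. We write $[n]=\{1,\dots,n\}$, and $A\sd B$ for the symmetric
difference of two sets.

For distinct $u,v$, let $\cost_{u,v}(\C)$ be $1$ if $uv$ is an edge between two
clusters of $\C$ or a nonedge inside a cluster, and $0$ otherwise. Put
$\cost_{u,u}(\C)=0$ and
\[
\cost(\C)=\frac12\sum_{u,v\in V}\cost_{u,v}(\C)\ .
\]
Two clusterings \emph{disagree} on a pair if exactly one of them puts its two
points in the same cluster. The distance $d(\C,\C')$ is the number of unordered
pairs on which they disagree. If we view a clustering as a disjoint union of
cliques, then $d$ is the Hamming distance between graphs and
$\cost(\C)=d(\C,G)$.

\section{The $\eps$-Smooth Relative Regret Approximation ($\eps$-SRRA) Method}
\label{sec:srra}

The method and its analysis are due to \citet{ABE14}. We include them so that
the final query bound is self-contained.

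Let $\XX$ be a finite set of hypotheses, $h$ a target, and $d$ a metric on
$\XX\cup\{h\}$. Write $\cost(x)=d(x,h)$ and $\OPT=\min_{x\in\XX}\cost(x)$. In
our application, $\XX$ is the set of $k$-clusterings and $h=G$. The
\emph{relative regret} with respect to a \emph{pivot} $x\in\XX$ is
$\Delta_x(y)=\cost(y)-\cost(x)$. A function $\hat\Delta_x$ is an
\emph{$\eta$-SRRA} with respect to $x$ if
\[
|\hat\Delta_x(y)-\Delta_x(y)|\le\eta\,d(x,y)\qquad\text{for all }y\in\XX\ .
\]

\begin{thm}[after \citealp{ABE14}]\label{thm:iterate}
Let $0<\eta<1/3$ and $x_0\in\XX$. For each $t\ge1$, let $x_t$ minimize an
$\eta$-SRRA with respect to $x_{t-1}$. Then
\begin{equation}\label{eq:iterate}
\cost(x_t)\le\frac{1+\eta}{1-3\eta}\,\OPT
+\Bigl(\frac{2\eta}{1-\eta}\Bigr)^{t}\cost(x_0)\ .
\end{equation}
\end{thm}

\begin{proof}
Let $x=x_{t-1}$ and $y=x_t$, and let $x^*$ be optimal. Since
$\hat\Delta_x(y)\le\hat\Delta_x(x^*)$, the SRRA property and the triangle
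inequality give
\[
\cost(y)-\OPT\le\eta\,d(x,y)+\eta\,d(x,x^*)
\le\eta\bigl(2\cost(x)+\cost(y)+\OPT\bigr)\ .
\]
Hence $\cost(y)\le\frac{1+\eta}{1-\eta}\OPT+\frac{2\eta}{1-\eta}\cost(x)$.
Iterate and sum the geometric series.
\end{proof}

For $\eta\le1/6$, inequality (\ref{eq:iterate}) implies the bound
$(1+8\eta)(1+(5\eta)^t)\OPT+(5\eta)^t\cost(x_0)$ quoted in
\citet[Theorem~3.1]{AB12}. In the rest of the range quoted there,
$1/6<\eta<1/5$, one obtains that bound by using $(1/6)$-SRRAs, which affects
only the constant in the sample size.\footnote{For a general metric some such
adjustment is necessary. Take a star with center $h$ and leaves $x^*,x,y$ at
distances $1,r,r$, where $1+8\eta<r<(1+\eta)/(1-3\eta)$. Underestimating
$\Delta_x(y)$ and overestimating $\Delta_x(x^*)$ by the permitted amounts makes
$y$ the minimizer. The iteration can therefore alternate between $x$ and $y$
forever.}

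\section{$\eps$-Smooth Regret Approximation for $k$-Correlation Clustering}
\label{sec:main}

Fix a pivot $\C=\{C_1,\dots,C_k\}$ with cluster sizes $n_i=|C_i|$ in the order
$n_1\ge\dots\ge n_k\ge1$. (If the pivot has fewer than $k$ clusters, use their
actual number in place of $k$ in the construction.) For an arbitrary clustering
$\C'$, put
\[
f(\C')=\cost(\C')-\cost(\C)\ ,\qquad
f_{u,v}(\C')=\cost_{u,v}(\C')-\cost_{u,v}(\C)\ .
\]
Then $|f_{u,v}(\C')|$ is $1$ if $\C$ and $\C'$ disagree on $u,v$, and $0$
otherwise.

The sampling scheme of \citet{AB12} is as follows. Fix $0<\eps\le1$, and let
$q$ be any integer with
\[
q\ge36\,\eps^{-2}\ln n\ .
\]
For all $i\le j$ and $u\in C_i$, draw a multiset $S_{uj}$ of $q$ uniformly
random elements of $C_j$, all draws being independent, and query the pairs $uv$
with $v\in S_{uj}$. This takes at most $nkq$ queries. With $w_{ii}=1/2$ and
$w_{ij}=1$ for $i<j$, the estimator is
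\[
\hat f(\C')=\sum_{j=1}^k\sum_{i\le j}w_{ij}\,\frac{n_j}{q}
\sum_{u\in C_i}\sum_{v\in S_{uj}}f_{u,v}(\C')\ .
\]

We split this sum according to the size of $C_j$. A \emph{scale} is a number
$s\in\{1,2,4,\dots\}$ with $s\le n$. For each scale let
$J_s=\{j: s\le n_j<2s\}$ and, omitting the argument $\C'$, define
\begin{align*}
\hat f_s&=\sum_{j\in J_s}\sum_{i\le j}w_{ij}\,\frac{n_j}{q}
\sum_{u\in C_i}\sum_{v\in S_{uj}}f_{u,v}\ ,\\
f_s&=\sum_{j\in J_s}\sum_{i\le j}w_{ij}\sum_{u\in C_i}\sum_{v\in C_j}f_{u,v}\ ,
\qquad
d_s=\sum_{j\in J_s}\sum_{i\le j}w_{ij}\sum_{u\in C_i}\sum_{v\in C_j}|f_{u,v}|\ .
\end{align*}
Summed over the scales, these give $\hat f(\C')$, $f(\C')$ and $d(\C,\C')$,
respectively. Every term has $n_i\ge n_j\ge s$, so all three depend on $\C'$
only through the partition it induces on
\[
V_s=\bigcup_{i:\,n_i\ge s}C_i\ .
\]

To count these partitions, choose for each $i$ a cluster $K_i$ of $\C'$ that
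minimizes $|C_i\sd K_i|$. The $K_i$ need not be distinct. The number of
corrections at scale $s$ is
\[
L_s(\C')=\sum_{i:\,n_i\ge s}|C_i\sd K_i|\ .
\]

\begin{lem}\label{lem:count}
\textup{(a)} Every clustering $\C'$ satisfies
$\sum_s s\,L_s(\C')\le4\,d(\C,\C')$.

\noindent\textup{(b)} For each scale $s$ and each integer $L\ge1$, the
clusterings $\C'$ with $L_s(\C')=L$ induce at most $n^{3L}$ distinct partitions
of $V_s$.
\end{lem}

\begin{proof}
(a) If $u\in C_i$ lies in the cluster $K$ of $\C'$, then $u$ belongs to exactly
$|C_i\sd K|\ge|C_i\sd K_i|$ disagreeing pairs. Summing over $u$ gives
$\sum_i n_i|C_i\sd K_i|\le2\,d(\C,\C')$. The scales $s\le n_i$ add up to less
than $2n_i$, so
\[
\sum_s s\,L_s(\C')=\sum_i|C_i\sd K_i|\sum_{s\le n_i}s\le4\,d(\C,\C')\ .
\]

(b) Give the clusters of $\C'$ distinct labels from $[n]$, and let $\ell(v)$ be
the label of the cluster containing $v$. List the $L$ triples
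\[
\bigl(i,v,\ell(v)\bigr)\qquad\text{with } n_i\ge s\text{ and }v\in C_i\sd K_i\ .
\]
There are at most $n^{3L}$ possible lists. Since $\C$ is fixed, the list
determines every set $K_i$ with $n_i\ge s$. It also determines whether two
points $u,v\in V_s$ share a cluster of $\C'$. Indeed, if one of them lies in
such a $K_i$, they share a cluster exactly when the other lies there too.
Otherwise, each lies in $C_i\setminus K_i$ for its own index $i$, so both
$\ell(u)$ and $\ell(v)$ are listed.
\end{proof}

\begin{lem}\label{lem:scale}
Except on an event of probability at most $n^{-3}$, every scale $s$ and every
clustering $\C'$ satisfy
\begin{equation}\label{eq:scale}
|\hat f_s(\C')-f_s(\C')|\le\eps\,d_s(\C')+\frac{\eps}{2}\,s\,L_s(\C')\ .
\end{equation}
\end{lem}

\begin{proof}
Fix $s$ and $\C'$, and let $L=L_s(\C')$. If $L=0$, then $\C$ and $\C'$ agree on
$V_s$ and $\hat f_s=f_s=0$. So assume $L\ge1$.

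By definition, $\hat f_s$ is a sum of independent variables $X_a$, one for each
draw, with
\[
|X_a|\le\frac{2s}{q}\ ,\qquad\sum_a\Ex X_a=f_s\ ,\qquad\sum_a\Ex|X_a|=d_s\ .
\]
We apply the usual Chernoff argument with $\lambda=\eps q/(2s)$, so that
$|\lambda X_a|\le\eps$. For $|y|\le\eps\le1$ we have
$e^y\le1+y+y^2\le1+y+\eps|y|$. Hence, for either choice of sign,
\[
\Ex\,e^{\pm\lambda\hat f_s}
\le\prod_a\bigl(1\pm\lambda\,\Ex X_a+\eps\lambda\,\Ex|X_a|\bigr)
\le e^{\pm\lambda f_s+\eps\lambda d_s}\ .
\]
By Markov's inequality, (\ref{eq:scale}) fails with probability at most
\[
2e^{-\lambda\eps sL/2}=2e^{-\eps^2qL/4}\le2n^{-9L}\ .
\]

For given $s$ and $L$, this failure event depends on $\C'$ only through the
partition induced on $V_s$. There are at most $n$ scales, so by
Lemma~\ref{lem:count}(b) the probability of any failure is at most
\[
n\sum_{L\ge1}n^{3L}\cdot2n^{-9L}\le4n^{-5}\le n^{-3}\ .\qedhere
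\]
\end{proof}

Adding up the scales gives the main theorem.

\begin{thm}\label{thm:main}
Let $0<\eps\le1$ and $q\ge36\eps^{-2}\ln n$. With probability at least
$1-n^{-3}$, every clustering $\C'$ of $V$, with any number of clusters,
satisfies
\[
|\hat f(\C')-f(\C')|\le3\eps\,d(\C,\C')\ .
\]
In particular, $\hat f$ is then a $3\eps$-SRRA with respect to $\C$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:scale} and Lemma~\ref{lem:count}(a),
\[
|\hat f(\C')-f(\C')|\le\eps\sum_s d_s(\C')+\frac{\eps}{2}\sum_s s\,L_s(\C')
\le\eps\,d(\C,\C')+2\eps\,d(\C,\C')\ .\qedhere
\]
\end{proof}

Since $k^2\eps^{-4}\ge\eps^{-2}$, this contains the main result of
\citet[Lemma~4.3]{AB12}.\footnote{The left side of that lemma is printed as
$|f(\C')-f(\C)|$. Its proof shows that $|f(\C')-\hat f(\C')|$ is meant.}
Together with Theorem~\ref{thm:iterate}, it bounds the total number of queries.

\begin{cor}\label{cor:queries}
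For $0<\gamma\le1$, there is an algorithm that makes
$O(\gamma^{-2}nk\log^2n)$ queries and, with probability at least $1-n^{-2}$,
returns a $k$-clustering of cost at most $(1+\gamma)\OPT$.
\end{cor}

\begin{proof}
Set $\eps=\gamma/48$, $q=\lceil36\eps^{-2}\ln n\rceil$ and
$T=\lceil\log_2n\rceil$. Start from any $k$-clustering. In each of $T$ rounds,
draw a fresh sample for the current pivot, and replace the pivot by a
$k$-clustering that minimizes $\hat f$. This uses at most $Tnkq$ queries.

Apply Theorem~\ref{thm:main} in each round, conditionally on the earlier
rounds. With probability at least $1-Tn^{-3}\ge1-n^{-2}$, all the estimators
are $\eta$-SRRAs for $\eta=\gamma/16$. We have
$(1+\eta)/(1-3\eta)\le1+\gamma/2$ and $2\eta/(1-\eta)\le\gamma/4$, and the
initial cost is at most $n^2/2$. By (\ref{eq:iterate}), the final cost is at
most
\[
(1+\gamma/2)\OPT+(\gamma/4)^T\,n^2/2\le(1+\gamma/2)\OPT+\gamma/2\ .
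\]
If $\OPT\ge1$, this is at most $(1+\gamma)\OPT$. If $\OPT=0$, the final cost is
a nonnegative integer less than $1$, and so equals $0$.
\end{proof}

A standard example shows that uniform sampling cannot match this when
$k,n\ge3$. Fix two points $a,b$, and let $G$ be a clique on
$V\setminus\{a,b\}$, with or without the additional edge $ab$. Each of the two
graphs has a unique clustering of cost $0$, and these clusterings differ. A
sample of $m$ uniformly random pairs contains $ab$ with probability at most
$m/\binom n2$, and otherwise receives the same answers from both graphs.
Finding a $(1+\gamma)$-approximation with probability $2/3$ on both therefore
requires $m\ge\frac13\binom n2$.

\section{Conclusions and Future Work}

The estimator of Ailon and Begleiter is accurate because two quantities
balance. At scale $s$, a sampled pair has weight $O(s/q)$, while a correction
takes $O(\log n)$ bits to describe and accounts for $\Omega(s)$ disagreeing
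pairs. The number of clusters plays no part in this balance. It enters the
query bound only because each point is compared with up to $k$ clusters.

Corollary~\ref{cor:queries} loses two logarithmic factors, one from the union
bound and one from the number of rounds. We leave open whether either can be
removed when a constant probability of success is enough.

\end{document}
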